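\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Kp}{\mathsf{K}'}
\newcommand{\N}{\mathsf{N}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Lsf}{\mathsf{L}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{Demand Privacy in Hotplug Caching Costs at Most
$\R^2$ Files of Memory at Loads $\R\le 1/\Kp$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hotplug coded caching, $\K$ users fill their caches from a library of $\N$ files, but only $\Kp$ of them, unknown at placement time, take part in the delivery. Ma and Tuninetti studied this model when the users retrieve scalar linear functions of the files and the demands must stay private against colluding users. Their benchmark is the privacy keys scheme for $\Kp$ users. At a load $\R\le1/\Kp$ it needs memory $\N(1-\R)+\R$, whereas $\N(1-\R)$ is optimal without privacy. This paper shows that memory $\N(1-\R)+\R^2$ is achievable for every $\R\le1/\Kp$, in the limit of long files, for all $\K$ and $\N$ and over every finite field. For $\Kp\ge2$, this is optimal up to $O(\N^{-1/5})$ files among schemes with linear placement and negligible local randomness, whatever their delivery. When no user is offline and $\N\ge\K$, a second scheme lowers the memory of every interior corner point of the benchmark, by an amount independent of $\N$. Both new schemes have subpacketization exponential in $\N$.
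\end{abstract}

\section{Introduction}
Coded caching, due to Maddah-Ali and Niesen~\cite{MAN}, uses storage at the users to shorten a broadcast. The caches are filled in a \emph{placement phase}, before the demands are known. In the \emph{delivery phase}, each coded transmission serves several users at once. Yu \emph{et al.} found the optimal load under uncoded placement~\cite{YMA} (the YMA scheme). Wan \emph{et al.} attained the same load for Scalar Linear Function Retrieval (SLFR), where a demand is a linear combination of the files~\cite{SLFR}.

The \emph{hotplug} model~\cite{MT22} allows users to be offline during delivery. Its first schemes were improved in~\cite{RR,MT24}. Recently, Tuninetti showed that several classical schemes, including YMA, can be embedded in this model with no loss~\cite{T26a,T26b}.

\emph{Demand privacy} is usually obtained from virtual users~\cite{WC,GRKDK}, privacy keys~\cite{YT}, or two-server private information retrieval~\cite{GWSJC}. For single-file demands, with no collusion and no offline users, Xu \emph{et al.} determined the exact tradeoff for large caches when $\N,\K\ge3$~\cite{XCCX}. Their privacy condition, unlike the one used here, is not conditioned on the library.

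The closest work is that of Ma and Tuninetti~\cite{MT23}, who combined SLFR, offline users and privacy against collusion. Their benchmark is the ``foresight'' tradeoff, which the privacy keys scheme attains if the active users are known in advance. Their main theorem reaches it for small caches, and their second scheme reaches it for large caches.

\textbf{This paper shows that the foresight tradeoff can be beaten.} The privacy keys scheme stores one key symbol for each uncached symbol of the demanded function. At a load $\R\le1/\Kp$, we make one key symbol serve $1/\R$ such symbols, for all active users at once. The memory spent on privacy falls from $\R$ to $\R^2$. For $\Kp\ge2$, linear placement and negligible local randomness, we prove that $\R^2$ is the exact cost as $\N\to\infty$. Without offline users, and for $\N\ge\K$, the construction also improves all interior corner points.

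Several ingredients are borrowed. Queries that differ by the demand go back to Chor \emph{et al.}~\cite{CGKS}. Hiding which queries belong together is the idea of Ishai \emph{et al.}~\cite{IKOS}. Secret changes of basis with public decoding matrices appear, for instance, in~\cite{XCCX}. Our converse confronts one transmission with the caches that would decode different demands from it, in the spirit of~\cite{YT}. It then compares two filtrations of Harder--Narasimhan type~\cite{HN}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. The main scheme is built in Section~\ref{sec:proof} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:end} lists what remains open. The other proofs are in the appendices.

\section{Problem Formulation and Known Results}\label{sec:model}

\subsection{Notation Convention}
System parameters are sans-serif, sets and subspaces are calligraphic, and matrices are bold uppercase. We write $[n]=\{1,\dots,n\}$ and $Z_{\mc B}=(Z_k:k\in\mc B)$. A binomial coefficient $\binom nk$ is zero unless $0\le k\le n$.

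\subsection{Problem Formulation}
We use the $(\K,\Kp,\N)$ model of~\cite{MT23}, over an arbitrary fixed field $\FF_\q$. The library $F=(F_1,\dots,F_\N)$ is uniform on $(\FF_\q^{\B})^{\N}$. User $k\in[\K]$ has local randomness $\tau_k$, shared only with the server. Its cache $Z_k$ is a function of $(F,\tau_k)$ and has at most $\M\B$ symbols.

A set $\mc I$ of $\Kp$ users then becomes active. User $k\in\mc I$ has a demand $\dv_k$, uniform on $\FF_\q^{\N}$, and wants $\langle\dv_k,F\rangle=\sum_n d_{k,n}F_n$. The library, the demands and the $\tau_k$ are mutually independent. The server sends a function $X$ of $(\mc I,\dv_{\mc I},F,\tau_{[\K]})$ with at most $\R\B$ symbols. For every $\mc I$ we require
\begin{align}
H(\langle\dv_k,F\rangle\mid X,\dv_k,Z_k)&=0,\quad k\in\mc I,\label{eq:dec}\\
I(\dv_{\mc I\setminus\mc B};X,\dv_{\mc B},Z_{\mc B}\mid F)&=0,\quad \emptyset\ne\mc B\subseteq\mc I.\label{eq:priv}
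\end{align}

A pair $(\M,\R)$ is \emph{achievable} if, for every $\epsilon>0$, some scheme satisfies \eqref{eq:dec} and \eqref{eq:priv} exactly, with memory $\M+\epsilon$ and load $\R+\epsilon$. It is \emph{achievable with linear placement} if these schemes can be chosen so that
\begin{itemize}
\item for each value of $\tau_k$, the cache $Z_k$ is an affine function of $F$; and
\item the local randomness is negligible, in the sense that $\tau_{[\K]}$ takes at most $\q^{\epsilon\B}$ values.
\end{itemize}
The delivery and the decoders are not restricted. We denote by $\M^\star(\R)\le\M^\star_{\rm lin}(\R)$ the least memory at load $\R$ in the two cases.

\subsection{Known Results}
Let $\mathsf r'=\min(\Kp,\N)$. For $0\le t\le\Kp$, the foresight points are
\begin{equation}\label{eq:FS}
\M_t^{\rm FS}=1+\frac{t(\N-1)}{\Kp},\quad
\R_t^{\rm FS}=\frac{\binom{\Kp}{t+1}-\binom{\Kp-\mathsf r'}{t+1}}{\binom{\Kp}{t}}.
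\end{equation}
The main theorem of Ma and Tuninetti~\cite[Theorem~3]{MT23} attains the load $\R_t^{\rm FS}$ with memory
\begin{equation}\label{eq:MT}
\frac{\N\binom{\K-1}{t-1}+\big[\binom{\Kp}{t}-\binom{\K-1}{t-1}\big]^+}{\binom{\Kp}{t}}\ \ge\ \M_t^{\rm FS}.
\end{equation}
Equality holds if $t\le1$ or $\K=\Kp$. Their second scheme~\cite[Theorem~4]{MT23} and the cut-set bound~\cite{MAN} give
\begin{equation}\label{eq:old}
0\le\M^\star(\R)-\N(1-\R)\le\R,\qquad 0\le\R\le1/\Kp.
\end{equation}
Without privacy, the memory $\N(1-\R)$ is achievable in this range (see~\cite{MT24}, or drop the keys in Appendix~\ref{app:base}). The middle term of \eqref{eq:old} is therefore the cost of privacy.

\section{Main Results}\label{sec:main}

\begin{thm}[Baseline Scheme]\label{thm:base}
For every $(\K,\Kp,\N)$, all the points in \eqref{eq:FS} are achievable with linear placement.
\end{thm}

\begin{rem}
Theorem~\ref{thm:base} removes the dependence on $\K$ from \eqref{eq:MT}. We do not count it as a contribution, since it amounts to adding the keys of~\cite{YT} to a lossless embedding of YMA, and such an embedding is due to~\cite{T26b}. It is the proper point of comparison for what follows, so Appendix~\ref{app:base} gives a short proof.\hfill$\square$
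\end{rem}

\begin{thm}[New Scheme 1]\label{thm:main}
For every $(\K,\Kp,\N)$ and every $\R\in[0,1/\Kp]$, the pair
\begin{equation}\label{eq:new}
\big(\N(1-\R)+\R^2,\ \R\big)
\end{equation}
is achievable with linear placement.
\end{thm}

\begin{rem}
The upper bound in \eqref{eq:old} drops from $\R$ to $\R^2$, that is, by a factor of at least $\Kp$. The corner point $t=\Kp-1$ moves left by $(\Kp-1)/(\Kp)^2$ files. For $\Kp\ge2$, memory sharing then beats the polygonal line through the points \eqref{eq:FS} for all $\M\in(\M^{\rm FS}_{\Kp-2},\N)$.

For $\N\ge2$, the cut-set bound shows that the load in \eqref{eq:new} is within a factor $\N\Kp/(\N\Kp-1)$ of the optimum over \emph{all} codes. The factor given by \eqref{eq:old} is $\N/(\N-1)$.\hfill$\square$
\end{rem}

\begin{thm}[New Scheme 2]\label{thm:pairs}
For every $(\K,\Kp,\N)$ with $\K\ge2$ and every $t\in[\K-1]$, the pair
\begin{equation}\label{eq:pairs}
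\left(1+\frac{t(\N-1)}{\K}-\frac{t(\K-t)\lfloor\K/2\rfloor}{\K^2(\K-1)},\ \frac{\K-t}{t+1}\right)
\end{equation}
is achievable with linear placement.
\end{thm}

\begin{rem}
If $\Kp=\K$ and $\N\ge\K-t$, the load in \eqref{eq:pairs} equals $\R_t^{\rm FS}$, and the memory is strictly smaller than \eqref{eq:MT}. For large $\K$ the saving is about $\frac12\frac t\K(1-\frac t\K)$ files, whatever the value of $\N$. Theorem~\ref{thm:pairs} does not exploit offline users. Its proof is in Appendix~\ref{app:pairs}.\hfill$\square$
\end{rem}

\begin{thm}[Converse]\label{thm:conv}
There is an absolute constant $c$ such that, for every field, every $(\K,\Kp,\N)$ with $\Kp\ge2$, and every $\R\in[0,1]$,
\[
\M^\star_{\rm lin}(\R)\ge\N(1-\R)+\R^2-c\,\N^{-1/5}.
\]
Hence, for $\Kp\ge2$ and $\R\le1/\Kp$,
\[
\lim_{\N\to\infty}\big[\M^\star_{\rm lin}(\R)-\N(1-\R)\big]=\R^2 .
\]
\end{thm}
Theorem~\ref{thm:conv} is proved in Appendix~\ref{app:conv}.

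\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Conventions for All Schemes}
We view the files as vectors over a sufficiently large extension field $\FF$ of $\FF_\q$. This preserves $\FF_\q$-linear combinations. We fix Vandermonde vectors $\mb g_1,\dots,\mb g_\K\in\FF^{\Kp}$, any $\Kp$ of which are independent.

Each scheme is described for one block of every file, and is repeated on many blocks with the same local randomness. Thus $\tau_{[\K]}$ is negligible. So is the cost of storing $\tau_k$, and of sending $\mc I$ and a header $\Gamma$ that does not depend on the files. Privacy will always follow from the next lemma.

\begin{lem}\label{lem:priv}
Fix $\mc I$, and let $\Gamma$ be a function of $(\dv_{\mc I},\tau_{[\K]})$. Suppose that
\begin{enumerate}
\item $X$ is a function of $(\Gamma,F)$;
\item the law of $\Gamma$ is the same for every value of $\dv_{\mc I}$; and
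\item $\tau_k$ is a function of $(\Gamma,\dv_k)$ for each $k\in\mc I$.
\end{enumerate}
Then \eqref{eq:priv} holds.
\end{lem}
\begin{proof}
By 2), $\Gamma$ is independent of $(\dv_{\mc I},F)$. So $(\Gamma,\dv_{\mc B})$ is independent of $\dv_{\mc I\setminus\mc B}$ given $F$. By 1) and 3), $(X,\dv_{\mc B},Z_{\mc B})$ is a function of $(\Gamma,\dv_{\mc B},F)$.
\end{proof}

\paragraph{Outline}
The server answers \emph{every} query of a certain type, each on its own group of coded symbols. It chooses the code so that, modulo the cache of user $k$, certain queries that differ only along $\dv_k$ act on the same unknowns. One key then cancels the part common to all of them. The other users cannot tell which queries are linked in this way, because the subspace cached by user $k$ is secret.

The secret subspaces are drawn independently, yet any $\Kp$ of them must be in general position. We guarantee this by working over a truncated polynomial ring, where they are perturbations of public subspaces.

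\paragraph{File Partition}
The achievable pairs form a closed set, so we may assume $\R=a/b$ for positive integers with $\Kp a\le b$. Fix $e\ge2$ and let
\[
\OO=\FF[x]/(x^e).
\]
A bar denotes reduction modulo $x$. A square matrix over $\OO$ is invertible if and only if its reduction is invertible.

Let $\mc P=(\FF^{a\times b})^{\N}$ be the set of \emph{queries} $P=(\mb P_1,\dots,\mb P_\N)$, and put
\[
\Lsf=b^2|\mc P|,\qquad h=ab|\mc P|=\R\Lsf .
\]
We split $f\in\OO^{\Lsf}$ into parts $f(P,j)\in\OO^b$, indexed by $\mc P\times[b]$. We split $u\in\OO^h$ into parts $u(P,i)\in\OO^b$, indexed by $\mc P\times[a]$.

A block of file $n$ consists of $(e-1)\Lsf$ symbols of $\FF$. We write it as a vector $F_n\in\OO^{\Lsf}$ whose entries have degree at most $e-2$.

\paragraph{Public Maps}
For $f=(f_n)\in(\OO^{\Lsf})^{\N}$ and $w=(w_n)\in(\OO^h)^{\N}$, define the \emph{answer} $\Phi(f)$ and the \emph{key} $\kappa(w)$ by
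\begin{align*}
\Phi(f)(P,j)&=\textstyle\sum_n\mb P_nf_n(P,j),&&(P,j)\in\mc P\times[b],\\
\kappa(w)(P,i)&=\textstyle\sum_n\mb P_nw_n(P,i),&&(P,i)\in\mc P\times[a].
\end{align*}
The answer has $ab|\mc P|=\R\Lsf$ entries in $\OO$. The key has $a^2|\mc P|=\R^2\Lsf$ entries.

Let $(m_{j,i})$ be a $b\times a$ Vandermonde matrix over $\FF$ in which any $a$ rows are independent. For $j\in[b]$, let $\mb Y_j\in\FF^{a\times b}$ select the coordinates $j,\dots,j+a-1$, counted cyclically modulo $b$. For a demand $\dv$, write $\dv\mb Y_j=(d_1\mb Y_j,\dots,d_\N\mb Y_j)\in\mc P$.

For $\mc J\subseteq[b]$ with $|\mc J|=a$, put $c_j=1$ if $j\in\mc J$ and $c_j=x$ otherwise. Define the linear map $\mb V_{\mc J,\dv}:\OO^h\to\OO^{\Lsf}$ by
\begin{equation}\label{eq:V}
(\mb V_{\mc J,\dv}u)(P+\dv\mb Y_j,\,j)=c_j\sum_{i\in[a]}m_{j,i}\,u(P,i).
\end{equation}
This defines every part exactly once, since $P\mapsto P+\dv\mb Y_j$ permutes $\mc P$. Let $\mc E_{\mc J}\subseteq\FF^{\Lsf}$ be the space of vectors supported on $\mc P\times\mc J$.

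\begin{lem}\label{lem:V}
Let $\mb V=\mb V_{\mc J,\dv}$.
\begin{enumerate}
\item For every $\dv$, the map $\overline{\mb V}$ is a bijection from $\FF^h$ onto $\mc E_{\mc J}$.
\item The answer $\Phi(\mb Vw_1,\dots,\mb Vw_\N)$ and the key $\kappa(w)$ determine $x\sum_nd_nw_n$.
\end{enumerate}
\end{lem}
\begin{proof}
1) Modulo $x$, the parts with $j\notin\mc J$ vanish. The other parts are obtained by applying the invertible matrix $(m_{j,i})_{j\in\mc J,i\in[a]}$ for each $P$, and then permuting $\mc P$ for each $j$.

2) Put $u=\sum_nd_nw_n$. By \eqref{eq:V}, the part of the answer with index $(P+\dv\mb Y_j,j)$ equals
\begin{multline}\label{eq:answer}
c_j\sum_im_{j,i}\sum_n(\mb P_n+d_n\mb Y_j)\,w_n(P,i)\\
=c_j\sum_im_{j,i}\big[\kappa(w)(P,i)+\mb Y_ju(P,i)\big].
\end{multline}
Subtract the key terms, and multiply by $x$ if $j\in\mc J$. This gives $\mb Y_j\sum_im_{j,i}\,xu(P,i)$ for all $j\in[b]$.

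Each coordinate $s\in[b]$ is selected by exactly $a$ of the matrices $\mb Y_j$. So we have $a$ equations in the $a$ unknowns $xu(P,i)_s$, $i\in[a]$. Their matrix consists of $a$ distinct rows of $(m_{j,i})$ and is invertible.
\end{proof}

\paragraph{Cache Placement}
Since $\Kp h\le\Lsf$, we can fix the public subspaces
\[
\mc T_k=\mb g_k\otimes\FF^h\subseteq\FF^{\Kp h}\subseteq\FF^{\Lsf},\qquad k\in[\K].
\]
Any $\Kp$ of them form a direct sum. Let the columns of a public matrix $\mb C_k\in\FF^{\Lsf\times(\Lsf-h)}$ span a complement of $\mc T_k$.

The local randomness of user $k$ is a matrix $\mb A_k$, uniform on
\[
\mc A_k=\{\mb A\in\OO^{\Lsf\times h}:\overline{\mb A}\text{ has column space }\mc T_k\}.
\]
The matrix $[\mb A_k,\mb C_k]$ is invertible. So each file has a unique expansion
\begin{equation}\label{eq:split}
F_n=\mb A_kw_{k,n}+\mb C_kz_{k,n}.
\end{equation}
With $w_k=(w_{k,n})_n$, the cache is
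\[
Z_k=\big(\mb A_k,\ z_{k,1},\dots,z_{k,\N},\ \kappa(w_k)\big).
\]
It is affine in $F$ for each $\mb A_k$, and its size is
\begin{equation}\label{eq:mem}
\M=\tfrac{e}{e-1}\big(\N(1-\R)+\R^2\big).
\end{equation}

\paragraph{Delivery Phase}
The following objects depend only on $\mc I$:
\begin{itemize}
\item disjoint sets $\mc J_k\subseteq[b]$ of size $a$, for $k\in\mc I$;
\item a matrix $\mb C_{\mc I}$ over $\FF$ whose columns are a basis of a complement of $\bigoplus_{k\in\mc I}\mc T_k$;
\item a matrix $\mb E_{\mc I}$ over $\FF$ whose columns are a basis of a complement of $\bigoplus_{k\in\mc I}\mc E_{\mc J_k}$.
\end{itemize}
The last two are empty if $\Kp a=b$. For every value of the local randomness, the columns of $\mb C_{\mc I}$ and of the $\mb A_k$, $k\in\mc I$, form a basis of $\OO^{\Lsf}$. Hence there is a unique $\mb G\in\OO^{\Lsf\times\Lsf}$ with
\begin{equation}\label{eq:G}
\mb G\mb C_{\mc I}=\mb E_{\mc I},\qquad
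\mb G\mb A_k=\mb V_{\mc J_k,\dv_k}\quad(k\in\mc I).
\end{equation}
The server sends
\[
X=\big(\mc I,\ \mb G,\ \Phi(\mb GF_1,\dots,\mb GF_\N)\big),
\]
which has load $\frac e{e-1}\R$.

\paragraph{Proof of Correctness}
User $k$ computes the vectors $\mb G\mb C_kz_{k,n}$ from its cache and removes their contribution from the answer. By \eqref{eq:split} and \eqref{eq:G}, what remains is $\Phi\big((\mb V_{\mc J_k,\dv_k}w_{k,n})_n\big)$. Lemma~\ref{lem:V} gives $x\sum_nd_{k,n}w_{k,n}$, and then \eqref{eq:split} gives $x\langle\dv_k,F\rangle$. The entries of $\langle\dv_k,F\rangle$ have degree at most $e-2$, so multiplication by $x$ loses nothing. Thus \eqref{eq:dec} holds.

\paragraph{Proof of Privacy}
Consider the set
\[
\mc G=\{\mb G:\mb G\mb C_{\mc I}=\mb E_{\mc I},\ \overline{\mb G}\mc T_k=\mc E_{\mc J_k}\ \text{for all }k\in\mc I\}.
\]
It does not depend on the demands. Its elements are invertible, because their reductions are onto.

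Fix $\dv_{\mc I}$. By part 1) of Lemma~\ref{lem:V}, the matrix defined by \eqref{eq:G} lies in $\mc G$. Conversely, for any $\mb G\in\mc G$, the matrices
\begin{equation}\label{eq:inv}
\mb A_k=\mb G^{-1}\mb V_{\mc J_k,\dv_k},\qquad k\in\mc I,
\end{equation}
lie in the sets $\mc A_k$ and are the only solution of \eqref{eq:G}. So \eqref{eq:G} is a bijection from $\prod_{k\in\mc I}\mc A_k$ to $\mc G$.

It follows that $\mb G$ is uniform on $\mc G$ for every $\dv_{\mc I}$. By \eqref{eq:inv}, $\mb A_k$ is a function of $(\mb G,\dv_k)$. Lemma~\ref{lem:priv} with $\Gamma=\mb G$ gives \eqref{eq:priv}.

Letting $e\to\infty$ in \eqref{eq:mem} and in the load proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Example for $(\K,\Kp,\N)=(6,3,3)$}\label{sec:ex}

\subsection{New Scheme 1: Case $\R=1/3$}
Take $a=1$, $b=3$ and $m_{j,1}=1$. A query is an array of nine coefficients $p_{n,s}$. For each query, a given user misses three symbols $w_{n,1},w_{n,2},w_{n,3}$ of each file $n$. For these it stores the single key
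\[
\kappa=\textstyle\sum_{n,s}p_{n,s}w_{n,s},
\]
where the baseline scheme would store three.

Suppose the user has demand $\dv$ and is assigned $\mc J=\{1\}$. Put $u_s=\sum_nd_nw_{n,s}$. By \eqref{eq:answer}, once the cached terms are removed, three of the transmitted symbols read
\[
\kappa+u_1,\qquad x(\kappa+u_2),\qquad x(\kappa+u_3).
\]
The one key opens all three. The other two active users group the same transmitted symbols into triples of their own, according to their demands.

\subsection{Overall Performance}
The table compares the memory needed at load $1/3$.
\begin{center}
\begin{tabular}{lc}
\toprule
Scheme or bound & Memory\\
\midrule
\cite[Theorem 3]{MT23}, with memory sharing & $23/9\approx2.556$\\
\cite[Theorem 4]{MT23}, equal to foresight & $7/3\approx2.333$\\
Theorem~\ref{thm:main} & $19/9\approx2.111$\\
Lower bound from~\cite{XCCX} & $31/15\approx2.067$\\
Optimum without privacy & $2$\\
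\bottomrule
\end{tabular}
\end{center}
The lower bound is $5\M+8\R\ge13$, from~\cite[Theorem~2]{XCCX}. It is stated there for three binary files, three non-colluding users and single-file demands. Our requirements are stronger, so it applies here when $\q$ is a power of two.

\section{Conclusion}\label{sec:end}
At loads $\R\le1/\Kp$, privacy of linear demands against colluding users costs at most $\R^2$ files of memory, however many users are offline. For $\Kp\ge2$, linear placement and negligible local randomness, this cost is exact in the limit of large libraries.

Three questions remain open. First, for general $\K>\Kp$ we do not improve on the foresight points with $t\le\Kp-2$. Second, we do not know whether Theorem~\ref{thm:conv} holds for nonlinear placement. Third, the new schemes have subpacketization exponential in $\N$, far above that of~\cite{MT23}, and it is unclear whether this is necessary.

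\appendices

\section{Proof of Theorem~\ref{thm:base}}\label{app:base}

\paragraph{File Partition}
Let $s=\Kp-t$. View a block of $F_n$ as an element of the exterior power $\Lambda^s\FF^{\Kp}$, which has dimension $\binom{\Kp}{t}$.

\paragraph{Cache Placement}
User $k$ stores $\mb g_k\wedge F_n$ for every $n$. This takes $\binom{\Kp-1}{t-1}$ symbols per file. It also stores a uniform $\mb p_k\in\FF_\q^{\N}$, and the $\binom{\Kp-1}{t}$ further linear symbols that determine $\langle\mb p_k,F\rangle$ given $\mb g_k\wedge\langle\mb p_k,F\rangle$. The memory is $\M_t^{\rm FS}$.

\paragraph{Delivery Phase}
Let $\varphi_n$ be the linear form on $\FF^{\Kp}$ with $\varphi_n(\mb g_k)=p_{k,n}+d_{k,n}$ for $k\in\mc I$, and let $\iota_n$ be contraction by $\varphi_n$. The server sends $\mc I$, $\Gamma=(\mb p_k+\dv_k)_{k\in\mc I}$ and $W=\sum_n\iota_nF_n$. The Leibniz rule for contraction gives
\[
\mb g_k\wedge W+\sum_n\iota_n(\mb g_k\wedge F_n)=\langle\mb p_k+\dv_k,F\rangle,
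\]
so user $k$ can decode.

Choose a basis of $\FF^{\Kp}$, determined by $(\mc I,\Gamma)$, in which all the $\varphi_n$ involve only the first $\mathsf r'$ coordinates. Then $W\in\Lambda^{s-1}\FF^{\Kp}$ has no component on a basis element that contains all of the first $\mathsf r'$ vectors. There are $\binom{\Kp-\mathsf r'}{t+1}$ such elements out of $\binom{\Kp}{t+1}$. Hence the load is $\R_t^{\rm FS}$.

\paragraph{Proof of Privacy}
The header $\Gamma$ is uniform for all demands, and $(\Gamma,\dv_k)$ determines $\mb p_k$. Lemma~\ref{lem:priv} applies.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:pairs}}\label{app:pairs}
Give the offline users the demand $0$. Split the users into $\lceil\K/2\rceil$ groups, all of them pairs except for one singleton when $\K$ is odd. Each pair uses its own copy of the scheme of Section~\ref{sec:proof} for two users, both active, with $(a,b)=(1,2)$. In that scheme $\Lsf=2h$, and the key has $h/2$ entries.

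\paragraph{File Partition}
Attach to each pair a graded $\OO$-module with parts $\OO^h,\OO^{2h},\OO^h$ in degrees $0,1,2$. Attach to the singleton a module with parts $\OO^h,\OO^h$ in degrees $0,1$. Their rank generating functions are $h(1+y)^2$ and $h(1+y)$. So the degree-$t$ part of the tensor product of all these modules has rank $h^{\lceil\K/2\rceil}\binom\K t$.

A block of $F_n$ is an element of this part whose entries have degree at most $e-2$ in $x$. Below, a map associated with a group acts only on the tensor factor of that group.

\paragraph{Cache Placement}
A paired user $k$ has its matrix $\mb A_k$ and independent uniform matrices $\mb D_{k,n}\in\OO^{h\times h}$, $n\in[\N]$. Write $F_n=F_n^0+F_n^1+F_n^2$ according to the degree in the factor of its group. As in \eqref{eq:split}, write $F_n^1=\mb A_kw_{k,n}+\mb C_kz_{k,n}$. Then $z_{k,n}=\Pi_kF_n^1$, where $\Pi_k$ is defined by $\Pi_k\mb A_k=0$ and $\Pi_k\mb C_k=\mb I$. The user stores its randomness and
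\[
(F_n^2)_n,\quad(\Pi_kF_n^1)_n,\quad\sum_n\mb D_{k,n}F_n^0,\quad\kappa(w_k).
\]
In units of $h^{\lceil\K/2\rceil}$ ring elements, these take
\begin{multline*}
\N\tbinom{\K-2}{t-2}+\N\tbinom{\K-2}{t-1}+\tbinom{\K-2}{t}+\tfrac12\tbinom{\K-2}{t-1}\\
=\N\tbinom{\K-1}{t-1}+\tbinom{\K-1}{t}-\tfrac12\tbinom{\K-2}{t-1}.
\end{multline*}
As $e\to\infty$, its memory therefore tends to
\begin{equation}\label{eq:pairmem}
1+\frac{t(\N-1)}{\K}-\frac{t(\K-t)}{2\K(\K-1)}.
\end{equation}
The singleton has only the matrices $\mb D_{k,n}$, and $\Pi_k=\mb I$. It stores $(F_n^1)_n$ and $\sum_n\mb D_{k,n}F_n^0$. Its memory tends to \eqref{eq:pairmem} without the last term.

\paragraph{Delivery Phase}
For each group $g$ and each $n$, define a map $\Psi_{g,n}$ from degree $0$ to degree $1$ by
\begin{equation}\label{eq:Psi}
\Pi_k\Psi_{g,n}=\mb D_{k,n}+d_{k,n}\mb I,\qquad k\in g.
\end{equation}
This has a unique solution. Indeed, for a pair $\{k,k'\}$ the reductions of $\Pi_k$ and $\Pi_{k'}$ have complementary kernels $\mc T_k$ and $\mc T_{k'}$, so the two matrices stack to an invertible one.

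For a pair $g$, let $\mb G_g$ be the matrix in \eqref{eq:G}. Define maps $\Phi_{g,n}$ from degree $1$ to degree $2$ by $\Phi\big((\mb G_gf_n)_n\big)=\sum_n\Phi_{g,n}f_n$.

Let $\partial_{g,n}$ be $\Psi_{g,n}$ in degree $0$, $\Phi_{g,n}$ in degree $1$ of a pair, and zero in the top degree. The server sends the header $\Gamma$, made of all the $\mb G_g$ and $\Psi_{g,n}$, together with
\[
W=\sum_g\sum_n\partial_{g,n}F_n .
\]
Since $W$ has total degree $t+1$, the load tends to $\binom{\K}{t+1}/\binom\K t=(\K-t)/(t+1)$.

\paragraph{Proof of Correctness}
Let $k\in g$ and put $\partial'_n=\sum_{g'\ne g}\partial_{g',n}$. This map commutes with every map on the factor of $g$. Splitting $W$ by the degree in that factor gives
\begin{align*}
\Pi_kW^1&=\sum_n(\mb D_{k,n}+d_{k,n}\mb I)F_n^0+\sum_n\partial'_n\Pi_kF_n^1,\\
W^2&=\sum_n\Phi_{g,n}F_n^1+\sum_n\partial'_nF_n^2,
\end{align*}
where the second line is present only for a pair. The user can compute the last sum of each line from its cache.

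The first line and the stored sum $\sum_n\mb D_{k,n}F_n^0$ give $\langle\dv_k,F^0\rangle$. This is all that the singleton needs. For a paired user, the second line gives the answer of Section~\ref{sec:proof} for the library $F^1$, in each coordinate of the other factors. The decoder of that section returns $x\langle\dv_k,F^1\rangle$. Since $F^2$ is cached, the user knows $x\langle\dv_k,F\rangle$, and hence $\langle\dv_k,F\rangle$.

\paragraph{Proof of Privacy}
Fix the demands. The $\mb G_g$ are independent and uniform on sets that do not depend on the demands. Given all the $\mb A_k$, the $\Psi_{g,n}$ are independent and uniform, by \eqref{eq:Psi}. So the law of $\Gamma$ does not depend on the demands. From $(\Gamma,\dv_k)$ one recovers $\mb A_k$ by \eqref{eq:inv}, and then the $\mb D_{k,n}$ by \eqref{eq:Psi}. Lemma~\ref{lem:priv} applies.

For even $\K$, \eqref{eq:pairmem} is the memory in \eqref{eq:pairs}. For odd $\K$, split the files into $\K$ equal parts, use independent randomness on each, and let every user be the singleton once. This multiplies the saving in \eqref{eq:pairmem} by $(\K-1)/\K$, which again gives \eqref{eq:pairs}.\hfill$\blacksquare$

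\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
The case $\N=1$ follows from the cut-set bound, so let $\N\ge2$. Consider a scheme with affine caches, memory $\M$ and load $\R$, in which $\tau=\tau_{[\K]}$ takes at most $\q^{\epsilon\B}$ values. Put
\[
\delta=\M-\N(1-\R).
\]
It suffices to show that, when $0<\R\le2$ and $\delta\le2$,
\begin{equation}\label{eq:goal}
\delta\ge\R^2-O(\N^{-1/5})-o(1).
\end{equation}
Here the constants in $O(\cdot)$ are absolute, and $o(1)$ vanishes as $\epsilon\to0$ for fixed $\N$ and $\q$.

All entropies are in base $\q$. Entropies and dimensions are divided by $\B$, so that $\dim\FF_\q^{\B}=1$. We write $\dv(F)=\langle\dv,F\rangle$.

\paragraph{Reduction to One User}
Fix $\mc I\ni1$ and set the demands of the other active users to $0$. Let $X(F,\dv,\tau)$ be the signal when user $1$ demands $\dv$. Let $\mc S=\mc S(\tau)$ be the kernel of the linear part of $Z_1$. Conditions \eqref{eq:dec} and \eqref{eq:priv}, the latter with $\mc B=\mc I\setminus\{1\}\ne\emptyset$, give two properties.
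\begin{itemize}
\item[(D)] If $F-F'\in\mc S(\tau)$ and $X(F,\dv,\tau)=X(F',\dv,\tau)$, then $\dv(F)=\dv(F')$.
\item[(P)] For each $F$, the law of $X(F,\dv,\tau)$ does not depend on $\dv$.
\end{itemize}
By (D), $\dim\dv(\mc S)\le\R$ for every $\dv$. Also $\dim\mc S\ge\N-\M=\N\R-\delta$. In particular, $\delta\ge0$.

\paragraph{Reduction to $m$ Files}
We first show that the spaces $\dv(\mc S)$ nearly coincide. For demands $\mb a,\mb b$, let $\gamma(\mb a,\mb b)\ge0$ be $2\R$ minus the dimension of the image of $\mc S$ under $F\mapsto(\mb a(F),\mb b(F))$.

The spaces $\mb a(\mc S\cap\ker\mb b)$ and $\mb b(\mc S\cap\ker\mb a)$ each have dimension at least $\R-\gamma$. Both lie in $(\mb a+\mb b)(\mc S)$, whose dimension is at most $\R$. So their intersection has dimension at least $\R-2\gamma$, and
\begin{equation}\label{eq:close}
\dim\big(\mb a(\mc S)+\mb b(\mc S)\big)\le\dim\mb a(\mc S)+2\gamma(\mb a,\mb b).
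\end{equation}

Let $\mb a_1,\dots,\mb a_\N$ be a uniformly random basis of $\FF_\q^{\N}$. Grouping its vectors in pairs gives
\[
\dim\mc S\le\N\R-\sum_{i\le\N/2}\gamma(\mb a_{2i-1},\mb a_{2i}).
\]
Hence $\EE\gamma(\mb a_i,\mb a_j)\le\delta/\lfloor\N/2\rfloor\le3\delta/\N$ for $i\ne j$.

Put $m=\lceil\N^{2/5}\rceil$ and $\mc T=\sum_{i\le m}\mb a_i(\mc S)$. By \eqref{eq:close} for the pairs $(\mb a_1,\mb a_i)$,
\[
\EE\dim\mc T\le\R+6m\delta/\N .
\]
Fix a basis for which this holds on average over $\tau$.

Now restrict the scheme to the libraries with $\mb a_i(F)=0$ for $i>m$, and to demands in the span of $\mb a_1,\dots,\mb a_m$. In the coordinates $\mb a_1(F),\dots,\mb a_m(F)$, these libraries form the space $\mc L=(\FF_\q^{\B})^m$, and the demands form $\FF_\q^m$. From here on, $\mc S$ denotes the intersection of the old kernel with $\mc L$. Properties (D) and (P) still hold, and $\mc S\subseteq\mc T^m$.

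Each of the $\N-m$ constraints lowers the dimension of the kernel by at most $\R$. So $\dim\mc S\ge m\R-\delta$, and therefore
\begin{gather}
\dim\mc T\ge\R-\delta/m,\qquad
\EE_{\dv}\dim\dv(\mc S)\ge\R-\delta/m,\label{eq:T}\\
\EE[m\dim\mc T-\dim\mc S]\le\delta':=\delta(1+6m^2/\N).\label{eq:key}
\end{gather}
In \eqref{eq:T}, $\dv$ is uniform on $\FF_\q^m\setminus\{0\}$. That bound follows by averaging $\dim\mc S\le\sum_i\dim\dv_i(\mc S)$ over all bases $\dv_1,\dots,\dv_m$.

\paragraph{One Signal and Many Caches}
Let $F$ be uniform on $\mc L$, and draw $X$ given $F$ from the law in (P). For every $\dv\in\FF_\q^m$, draw $\tau^{\dv}$ from the conditional law of $\tau$ given $(F,X)$ under the demand $\dv$. Then each $\tau^{\dv}$ has the law of $\tau$, and $X=X(F,\dv,\tau^{\dv})$ for all $\dv$ at once.

Let $Y=(X,(\tau^{\dv})_{\dv})$. For a value $y$ of $Y$ and a subspace $\mc W\subseteq\mc L$, define
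\[
\rho(\mc W)=\dim\mc W-H(F\mid F\bmod\mc W,\ Y=y).
\]
We regard $\rho$ as a random function determined by $Y$. It satisfies $\rho(0)=0$ and, for $\mc W\subseteq\mc W'$,
\begin{equation}\label{eq:lip}
0\le\rho(\mc W')-\rho(\mc W)\le\dim\mc W'-\dim\mc W .
\end{equation}
It is submodular on the lattice of subspaces, because $\mc W\mapsto H(F\bmod\mc W\mid Y=y)$ is. With $\epsilon'=\q^m\epsilon$,
\begin{equation}\label{eq:total}
\EE\rho(\mc L)=I(F;Y)\le H(Y)\le\R+\epsilon'.
\end{equation}
If $\mc W\subseteq\mc S(\tau^{\dv})$, then $y$ and $F\bmod\mc W$ determine $\dv(F)$, by (D). For such $\mc W$,
\begin{equation}\label{eq:rhodec}
\rho(\mc W)=\rho(\mc W\cap\ker\dv)+\dim\dv(\mc W).
\end{equation}

\paragraph{A Random Flag}
Independently of $Y$, choose a uniform basis $\mb v=(\mb v_1,\dots,\mb v_m)$ of $\FF_\q^m$ and an independent uniform $\nu\in[m]$. Let $\dv$ be the $\nu$-th vector of the dual basis. It is uniform on the nonzero vectors. From here on, $(\mc S,\mc T)$ is evaluated at $\tau^{\dv}$. Its conditional law given $(\mb v,\nu)$ is always the same, so it is independent of $(\mb v,\nu)$.

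For a subspace $\mc Q\subseteq\FF_\q^{\B}$ and $0\le j\le m$, let
\[
\mc Q^{[j]}=\operatorname{span}(\mb v_1,\dots,\mb v_j)\otimes\mc Q\subseteq\mc L,
\]
and put
\[
\rho_j(\mc Q)=\rho(\mc Q^{[j]}),\quad
\sigma_j(\mc Q)=j\dim\mc Q-\dim(\mc S\cap\mc Q^{[j]}).
\]
Note that $\sigma_j(\mc Q)$ is the dimension of $\mc Q^{[j]}$ modulo $\mc S$. Both $\rho_j$ and $\sigma_j$ are nonnegative and nondecreasing in $j$ and in $\mc Q$, and $\rho_j$ is submodular.

Let $\xi=\rho(\mc S\cap\ker\dv)$. By \eqref{eq:rhodec}, $\xi\le\rho(\mc L)-\dim\dv(\mc S)$. So \eqref{eq:T} and \eqref{eq:total} give
\begin{equation}\label{eq:xi}
\EE\xi\le\epsilon'+\delta/m .
\end{equation}

\begin{lem}\label{lem:two}
For subspaces $\mc H\subseteq\mc U\subseteq\mc T$,
\begin{gather}
\dim\mc H\le\rho_\nu(\mc H)+\sigma_\nu(\mc H)-\sigma_{\nu-1}(\mc H),\label{eq:i}\\
\rho_{\nu-1}(\mc U)-\rho_{\nu-1}(\mc H)\le\sigma_{\nu-1}(\mc U)-\sigma_{\nu-1}(\mc H)+\xi.\label{eq:ii}
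\end{gather}
\end{lem}
\begin{proof}
We have $\mc H^{[\nu]}\cap\ker\dv=\mc H^{[\nu-1]}$. Applying \eqref{eq:rhodec} to $\mc S\cap\mc H^{[\nu]}$ gives
\[
\rho_\nu(\mc H)\ge\dim(\mc S\cap\mc H^{[\nu]})-\dim(\mc S\cap\mc H^{[\nu-1]}),
\]
which is \eqref{eq:i}.

Next, let $\mc W=\mc H^{[\nu-1]}+(\mc S\cap\mc U^{[\nu-1]})$. The second summand lies in $\mc S\cap\ker\dv$. So submodularity gives $\rho(\mc W)\le\rho_{\nu-1}(\mc H)+\xi$. The codimension of $\mc W$ in $\mc U^{[\nu-1]}$ is $\sigma_{\nu-1}(\mc U)-\sigma_{\nu-1}(\mc H)$. Now \eqref{eq:lip} gives \eqref{eq:ii}.
\end{proof}

\paragraph{Comparison of Maximizers}
For $\mu,\lambda\ge0$, define
\begin{align*}
f_j(\mu)&=\max_{\mc Q\subseteq\FF_\q^{\B}}\ [\mu\dim\mc Q-\rho_j(\mc Q)],\\
g_j(\lambda)&=\max_{\mc U\subseteq\mc T}\ [\lambda\dim\mc U-\sigma_j(\mc U)].
\end{align*}
Let $\mc Q_\mu$ and $\mc U_\lambda$ be maximizers for $j=\nu$. Put $\Delta_f=f_{\nu-1}(\mu)-f_\nu(\mu)\ge0$ and $\Delta_g=g_{\nu-1}(\lambda)-g_\nu(\lambda)\ge0$.

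Taking $\mc Q=\FF_\q^{\B}$ and $\mc U=\mc T$ shows that $f_0-f_m\le\rho(\mc L)$ and $g_0-g_m\le\sigma_m(\mc T)$. The index $\nu$ is independent of $(Y,\mb v)$, which determines all the $f_j$. It is also independent of $(\mc S,\mc T,\mb v)$, which determines all the $g_j$. So the averages of $\Delta_f$ and $\Delta_g$ over $\nu$ telescope. By \eqref{eq:key}, \eqref{eq:total} and \eqref{eq:xi}, the sum $\Delta=\Delta_f+\Delta_g+\xi$ satisfies
\begin{equation}\label{eq:Delta}
\EE\Delta\le\bar\Delta:=\frac{\R+\epsilon'+\delta'+\delta}{m}+\epsilon'
\end{equation}
for all $\mu$ and $\lambda$.

Now fix $\eta=\N^{-1/5}$ and take $\mu=\lambda+\eta(1+\lambda)$. Put $\mc H=\mc Q_\mu\cap\mc U_\lambda$ and
\[
\alpha=\dim\mc U_\lambda-\dim\mc H,\quad
\beta=\sigma_\nu(\mc U_\lambda)-\sigma_{\nu-1}(\mc H).
\]
Submodularity, monotonicity and \eqref{eq:ii} give
\[
\rho_{\nu-1}(\mc Q_\mu+\mc U_\lambda)\le\rho_\nu(\mc Q_\mu)+\beta+\xi .
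\]
Use $\mc Q_\mu+\mc U_\lambda$ as a candidate in $f_{\nu-1}(\mu)$, and $\mc H$ as a candidate in $g_{\nu-1}(\lambda)$. This yields
\[
\Delta_f\ge\mu\alpha-\beta-\xi,\qquad\Delta_g\ge\beta-\lambda\alpha .
\]
Adding the two gives $\eta(1+\lambda)\alpha\le\Delta$. The second one alone gives $\beta\le\lambda\alpha+\Delta$. By \eqref{eq:i}, $\dim\mc H\le\rho_\nu(\mc Q_\mu)+\beta$. Therefore
\begin{align*}
\dim\mc U_\lambda&\le\rho_\nu(\mc Q_\mu)+\alpha+\beta\\
&\le\rho_\nu(\mc Q_\mu)+(1+1/\eta)\Delta .
\end{align*}
Let $\zeta=\delta/m+(1+1/\eta)\bar\Delta$. By \eqref{eq:T} and \eqref{eq:Delta}, for every $\lambda\ge0$,
\begin{equation}\label{eq:point}
\R-\zeta\le\EE[\dim\mc T-\dim\mc U_\lambda]+\EE\rho_\nu(\mc Q_\mu).
\end{equation}

\paragraph{Integration}
The functions $f_\nu$ and $g_\nu$ are continuous and piecewise linear. Outside finitely many points,
\[
g_\nu'(\lambda)=\dim\mc U_\lambda,\qquad
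\big(f_\nu(\mu)/\mu\big)'=\rho_\nu(\mc Q_\mu)/\mu^2 .
\]
Moreover, $g_\nu(0)=0$, $g_\nu(\lambda)\ge\lambda\dim\mc T-\sigma_m(\mc T)$, and $0\le f_\nu(\mu)/\mu\le1$. With \eqref{eq:key}, these facts give
\begin{align*}
\int_0^\infty\EE[\dim\mc T-\dim\mc U_\lambda]\,d\lambda&\le\delta',\\
\int_0^\infty\EE\rho_\nu(\mc Q_\mu)\,\mu^{-2}\,d\mu&\le1 .
\end{align*}

Multiply \eqref{eq:point} by $\min(1,\R^2/\mu^2)$ and integrate over $\lambda\ge0$, noting that $d\mu=(1+\eta)\,d\lambda$. The right side is at most $\delta'+\R^2$. The integral of the weight lies between $(2\R-\eta)/(1+\eta)$ and $2\R$. Hence
\[
\delta'\ge\frac{\R(2\R-\eta)}{1+\eta}-2\R\zeta-\R^2=\R^2-O(\eta+\zeta).
\]
Since $m=\lceil\N^{2/5}\rceil$ and $\eta=\N^{-1/5}$, we have $\delta'=\delta+O(\N^{-1/5})$ and $\zeta=O(\N^{-1/5})+o(1)$. This proves \eqref{eq:goal}. The limit in Theorem~\ref{thm:conv} then follows from Theorem~\ref{thm:main}.\hfill$\blacksquare$

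\end{document}
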